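# Counting Representational Disparities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravishankar, Shah and Neill correct a biased decision-maker by adding $L1$-penalized ReLU nodes to its logit. They argue, under simplifying assumptions, that the optimal correction is a single interpretable node. We determine how many nodes a globally optimal correction can contain when the observed decision process and the outcome process are fixed. Let $\lambda$ be the weight of the penalty relative to the outcome disparity.

If the decision harms nobody and the attributes lie in $[0,1]$, the worst case is exactly two nodes. With attributes in $[-1,1]$ it is $\Theta(\log(1/\lambda))$. If the attributes lie in $[0,1]$ but the decision may do average harm $\eta$, the worst case is $\Theta(q^{4/3})$ for large $q=\eta/\lambda$. If, in addition, the attributes are independent of the group, the outcome model ignores the group, and the logit bias is a constant $\delta$ bounded away from zero, it is $\Theta(q^{1/3}\min\{q,\sqrt{|\delta|}\})$. The polynomial lower bounds hold for all corrections within any fixed factor of the optimal loss. The upper bounds do not depend on the number of attributes or records.

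## 1 Introduction

An algorithm that advises a human decision-maker is useful only if its advice is short enough to follow. Ravishankar, Shah and Neill [1], whom we abbreviate RSN, propose to learn such advice as a small neural network. Its hidden nodes, called *representational disparities*, describe how a fairer decision-maker would differ from the observed one. The network is trained to equalize a downstream outcome across two groups, and an $L1$ penalty is meant to keep it small.

In their running example, an agency awards housing vouchers, and the outcome is whether an applicant finds housing. Each node is one piece of advice to the agency. RSN Theorem 4.2 states that one node is optimal when the agency's bias is a constant logit shift, the other attributes are independent of the group, the housing market treats the groups alike, and parity is enforced exactly. RSN Theorem 4.3 allows a trade-off between parity and the penalty, but assumes one node and no other attributes.

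In this paper, we ask how far the one-node conclusion extends. The answer depends mainly on whether a voucher can lower some applicants' chance of being housed, for instance by displacing a better form of aid. The outcome layer implemented by RSN is a single logistic unit, which rules out effects of mixed sign. Their Theorem 4.2, as stated and proved in their appendix, allows a general outcome model. We treat both cases.

Our contributions are the following.

1. *Extension:* If the decision harms nobody and the attributes lie in $[0,1]$, every optimal correction has at most two nodes, and two can be necessary. This holds for correlated attributes, biased outcomes, non-constant bias and every penalty weight.
2. *Tight bounds under harm:* For attributes in $[0,1]$, average harm at most $\eta$ and large $\eta/\lambda$, the worst-case number of nodes is $\Theta((\eta/\lambda)^{4/3})$. Under the distributional assumptions of RSN Theorem 4.2, with any fixed nonzero bias, it is $\Theta((\eta/\lambda)^{1/3})$.
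3. *Counterexample:* With effects of both signs, the cheapest exactly fair correction can need arbitrarily many nodes. RSN Theorem 4.2 therefore fails for general outcome models, even if "one node" is replaced by any constant.
4. *Encoding:* If binary attributes are coded as $\pm1$, the worst case without harm grows from two nodes to $\Theta(\log(1/\lambda))$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states and interprets the theorems. Section 5 works through two small examples, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

The model and the question come from RSN [1]. Our no-harm condition is the conditional-average version of Manski's monotone treatment response [2].

Penalizing both layers of a ReLU network in $L1$ is equivalent, after rescaling, to a square-root penalty on each node; see Pieper and Petrosyan [3]. They show that related concave penalties give finitely many nodes, and no more than the number of data points. Nakhleh and Nowak [4] prove a sample-size bound for minimum $\ell^p$ path-norm interpolants. Our bounds do not involve the sample size.

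Chen, Xu and Ye [5] use second-order optimality to bound the nonzero coefficients of $\ell_p$-penalized least squares away from zero. At $p=1/2$, their argument gives support size $O(\lambda^{-4/3})$ for normalized data. Lemma A.3 adapts their idea to the nonsmooth disparity objective. What we add is the dependence on harm and bias, and a matching lower bound against networks that choose their own features.

That lower bound uses communication complexity. Vardi, Reichman, Pitassi and Shamir [6] apply it to ReLU networks of any depth on $d$ inputs, obtaining size $\Omega(d)$ for exact computation and $\Omega(d/\log d)$ for mean-square approximation. We need an average-case bound with no logarithmic loss, for shallow networks of bounded cost. We obtain it by combining dithered rounding [7] with an argument of the kind used for the one-way Gap Hamming problem [8]. Our proofs are self-contained.

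## 3 Our Model

**Notation and Data Generation Process**

An individual has a sensitive attribute $S\in\{0,1\}$ and other attributes $\mathbf X$, which take finitely many values in $\mathbb R^n$. The decision $H$ and the outcome $Y$ are binary. The observed decision-maker chooses $H=1$ with probability $\sigma(\ell(\mathbf x,s))$, where $\sigma$ is the sigmoid. The *effect* of the decision is
$$\alpha(\mathbf x,s)=\Pr(Y=1\mid \mathbf x,s,H=1)-\Pr(Y=1\mid \mathbf x,s,H=0).$$
As in assumption (A1) of RSN, the logit $\ell$ and the outcome probabilities are fixed. Together with the law of $(\mathbf X,S)$, they form an *instance*.

**Architecture and Representational Disparities**

A *correction* is a network
$$g(\mathbf x,s)=\sum_i w_i\,\mathrm{ReLU}\big(\mathbf u_i\cdot(\mathbf x,s,1)\big).$$
The desired decision-maker chooses $H=1$ with probability $\sigma(\ell+g)$. We count only nodes with nonzero weights. The *sign* of a node is the sign of $w_i$.

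**Objectives**

The signed outcome disparity under the desired decisions, and the penalty, are
$$F(g)=\Pr(Y=1\mid S=0)-\Pr(Y=1\mid S=1),\qquad B(g)=\sum_i\big(|w_i|+\|\mathbf u_i\|_1\big).$$

**Total Loss**

RSN minimize $a|F|+bB$. With $\lambda=b/a>0$, this is equivalent to minimizing
$$L(g)=|F(g)|+\lambda B(g).$$
A correction is *optimal* if it minimizes $L$ over all finite networks. Our upper bounds also hold for global minimizers over networks with at most $m$ nodes, for every $m$. Those minimizers exist because $L$ is continuous and coercive. Since the bounds do not depend on $m$, optimal corrections exist in all the settings below.

## 4 Theoretical Results

The theorems use the following assumptions in different combinations.

(B1) *Unit attributes:* $\mathbf X\in[0,1]^n$. This includes one-hot and binarized attributes.

(B2) *Harm at most $\eta\in[0,1]$:* $\mathbb E[\max\{-\alpha,0\}\mid S=s]\le\eta$ for both $s$.

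(B3) *Constant bias $\delta\ne0$:* $\mathbf X$ is independent of $S$, the probability $\Pr(Y=1\mid\mathbf x,s,h)$ does not depend on $s$, and $\ell(\mathbf x,1)-\ell(\mathbf x,0)=\delta$ for all $\mathbf x$.

Assumption (B3) collects the distributional hypotheses of RSN Theorem 4.2, in the form given in their appendix. Under (B3), the single node $-\delta\,\mathrm{ReLU}(s)$ achieves $F=0$ with $B=2\sqrt{|\delta|}$. When (B3) is not assumed, we set $|\delta|=\infty$. Throughout, we write
$$q=\eta/\lambda,\qquad \Phi=q^{1/3}\max\Big\{1,\min\big\{q,\sqrt{|\delta|}\big\}\Big\}.$$

**Theorem 4.1** treats decisions that harm nobody.

> **Theorem 4.1.** Assume (B1), and (B2) with $\eta=0$. For every $\lambda>0$, every optimal correction has at most one node of each sign. If $F(0)>0$, some optimal correction has the form
> $$g(\mathbf x,s)=\tau s-\mathrm{ReLU}(\mathbf u\cdot\mathbf x+\beta-\tau's),\qquad \tau,\tau',\beta\ge0,\quad \mathbf u\ge0.$$

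The agency thus receives at most two pieces of advice: a uniform boost for the disadvantaged group, and one scorecard that reduces awards. Section 5 shows that two nodes can be necessary. Relabeling $H$ as $1-H$ negates $\ell$, $g$ and $\alpha$. The two-node bound therefore holds whenever the effects share a sign, and in particular for the logistic outcome layer of RSN.

The proof moves the negative input weights of each node onto $S$. Nodes of the same sign can then be merged, which strictly lowers the penalty.

**Theorems 4.2 and 4.3** allow harm and give matching bounds.

> **Theorem 4.2.** Assume (B1) and (B2). Every optimal correction has at most $4+36\Phi$ nodes.

> **Theorem 4.3.** For every $\delta_0>0$ and $K\ge1$ there are $c,q_0>0$ with the following property. Let $\delta_0\le|\delta|<\infty$, $0<\eta\le1$ and $q=\eta/\lambda\ge q_0$. There is an instance satisfying (B1)–(B3) on which every correction with loss at most $K$ times the optimum has at least
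> $$c\,q^{1/3}\min\big\{q,\sqrt{|\delta|}\big\}$$
> nodes. In this instance, $\mathbf X$ is uniform on $\{0,1\}^n$ with $n=O_{\delta_0,K}(q^2)$, and $|\ell|\le2|\delta|+1$.
>
> On the same instance, that many nodes are also needed for every smaller positive penalty weight, and to minimize $B$ within a factor $K$ subject to $F=0$.

For fixed $\delta$, the worst case is $\Theta(q^{1/3})$. It occurs with observed decision probabilities bounded away from $0$ and $1$. Taking $|\delta|=q^2$ shows that the worst case over all instances satisfying (B1) and (B2) is $\Theta(q^{4/3})$. Minimizing $B$ subject to $F=0$ is the problem that RSN solve under their assumption $a\gg b$, so their Theorem 4.2 needs a restriction on the outcome model.

The upper bound combines two facts. All nodes but two must share a budget governed by the harm, and all nodes but one have a minimum size.

For the lower bound, we mix helped and harmed applicants whom a cheap network cannot tell apart. The disparity then dominates a truncated squared distance to a planted network with many nodes. We show that no network with far fewer nodes and comparable cost approximates the planted one.

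**Theorem 4.4** relaxes (B1).

> **Theorem 4.4.** Assume (B2), let $\mathbf X\in[-1,1]^n$, and let $\lambda\le1/2$. Every optimal correction has $O(\log(1/\lambda)+\Phi)$ nodes.
>
> Conversely, for every sufficiently small $\lambda$, there is an instance with $\mathbf X\in\{-1,1\}^n$ and $Y=H$, satisfying (B3) with $|\delta|\le\lambda^{-2}$, on which every optimal correction has $\Omega(\log(1/\lambda))$ nodes.

The two-node guarantee therefore depends on how the attributes are coded. The instance contains subpopulations that need corrections at geometrically separated scales. The cheapest node for each scale is inactive on all the other subpopulations.

## 5 Examples

**Two Nodes Without Harm**

Take the weights $a=0.99$ and $b=0.01$ from the experiments of RSN, so that $\lambda=1/99$. Let $X$ be a fair bit independent of $S$, let $Y=H$, and let $\ell(x,s)=30(1-x-s)$. Then (B1)–(B3) hold with $\eta=0$, and
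$$2F(g)=\big[\sigma(g(1,0))-\sigma(g(1,1)-30)\big]+\big[\sigma(g(0,0)+30)-\sigma(g(0,1))\big].$$

The correction $4s-4x$ can be realized with $B=8$, and its loss is below $\sigma(-4)+8/99<0.1$. An optimal correction therefore has $B<9.9$, and so $|g|\le B^2/4<25$. If $g\ge0$ everywhere, or $g\le0$ everywhere, the display gives $F\ge1/4-\sigma(-5)>0.24$. Hence every optimal correction has a node of each sign.

**A One-Attribute Counterexample**

Let $X\sim\mathrm{Bernoulli}(2/5)$ be independent of $(S,H)$. Let $\Pr(H=1\mid S=0)=3/4$ and $\Pr(H=1\mid S=1)=1/4$. Set $Y=H$ when $X=0$, and $Y=1-H$ when $X=1$. Then (B3) holds with $\delta=-\ln9$, the outcome is independent of $S$ given $H$, and $F(0)=1/10$.

The node $\ln(15/7)\,\mathrm{ReLU}(s-x)$ raises the decision probability at $(x,s)=(0,1)$ to $5/12$, which makes $F=0$. Its cost is $2\sqrt{2\ln(15/7)}\approx2.47$. This is below the minimum $2\sqrt{\ln9}\approx2.96$ stated in RSN Theorem 4.2. The step that fails is the reduction to positive coefficients in Case II of their proof, which is valid when the effects share a sign.

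## 6 Conclusion

For attributes in $[0,1]$ and effects of one sign, the objective of RSN always selects at most two nodes, well beyond the setting they analyzed. Signed attributes raise the worst case to logarithmic in $1/\lambda$. Effects of both signs raise it to polynomial, with exponent $1/3$ under a fixed constant bias and $4/3$ in general.

These are worst-case statements about what the objective selects. Our hard instances still admit a fair one-node correction at a higher penalty. We have not analyzed training dynamics, or the sharp dependence on $\delta$ as $\delta\to0$.

## Appendix A: Proofs

### Preliminaries

All attributes below lie in $[-1,1]$. The *size* of node $i$ is $r_i=\sqrt{|w_i|\|\mathbf u_i\|_1}$. The node's output is at most $r_i^2$ in absolute value. Its penalty is at least $2r_i$, with equality after a rescaling that preserves its output. We always use this rescaling, so $B=2\sum_i r_i$. For a set $I$ of nodes, put
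$$R_I=\sum_{i\in I}r_i,\qquad T_I=\sum_{i\in I}r_i^2.$$

Let $\chi(s)=1-2s=\mathrm{ReLU}(1)-2\,\mathrm{ReLU}(s)$. The correction $\tau\chi$ uses two nodes of total size $(1+\sqrt2)\sqrt{|\tau|}\le\frac52\sqrt{|\tau|}$.

Define measures $\mu^\pm(\mathbf x,s)=\Pr(\mathbf x\mid s)\max\{\pm\alpha(\mathbf x,s),0\}$. Then
$$F=\text{const}+F^+-F^-,\qquad F^\pm(g)=\int\chi\,\sigma(\ell+g)\,d\mu^\pm.$$
Under (B2), $F^-$ takes values in $[-\eta,\eta]$. If $\chi\cdot(g'-g)\ge0$ pointwise, then $F^+(g')\ge F^+(g)$.

For the minimizer $g$ under consideration, put
$$M^\pm=\int\sigma'(\ell+g)\,d\mu^\pm,\qquad M=M^++M^-.$$
We have $M\le1/2$ and $M^-\le\eta/2$. If $M=0$, then $F$ is constant and $g$ has no nodes, so we assume $M>0$.

Since $|\sigma''|\le\sigma'$, we have $e^{-|h|}\le\sigma'(y+h)/\sigma'(y)\le e^{|h|}$. Integrating gives, for $|h|\le1$,
$$|\sigma(y+h)-\sigma(y)|\ge\tfrac12\sigma'(y)|h|,\qquad|\sigma(y+h)-\sigma(y)-\sigma'(y)h|\le\sigma'(y)h^2.\tag{1}$$

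No comparison in the upper-bound proofs increases the number of nodes. They therefore also apply under any limit on that number.

### Proof of Theorem 4.1

**Lemma A.1 (Merging).** *Assume (B1). Let $f$ be the sum of a set $I$ of nodes of the same sign. For each $\epsilon\in\{-1,1\}$, there is a single node $f^\epsilon$, possibly zero, of size at most $\sqrt{T_I}$, such that*
$$\epsilon\chi\cdot(f^\epsilon-f)\ge0\quad\text{pointwise}.\tag{2}$$

*Proof.* It suffices to treat positive nodes, since for negative nodes we can use $-(-f)^{-\epsilon}$. Write $f=\sum_{i\in I}\mathrm{ReLU}(\phi_i)$, where the coefficients of the affine function $\phi_i$ have $\ell_1$ norm $r_i^2$. Since $0\le f\le T_I$, the node $T_I\,\mathrm{ReLU}(s)$ works for $\epsilon=-1$.

For $\epsilon=1$, modify each $\phi_i=\mathbf u\cdot\mathbf x+u_Ss+\beta$ in three steps.

1. If $u_S>0$, delete the term $u_Ss$.
2. Replace each term $u_jx_j$ with $u_j<0$ by $u_js$. Now $\mathbf u\ge0$ and $u_S\le0$.
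3. Suppose $\beta<0$. If $\|\mathbf u\|_1\le|\beta|$, the node vanishes, and we replace $\phi_i$ by $0$. Otherwise, choose $0\le\mathbf v\le\mathbf u$ with $\|\mathbf v\|_1=|\beta|$. Replace the part $\mathbf v\cdot\mathbf x+\beta$, which lies in $[\beta,0]$, by $\beta s$.

Each step weakly raises the node's output at $s=0$, weakly lowers it at $s=1$, and does not increase the coefficient norm. The resulting functions $\tilde\phi_i$ have the form $\mathbf u\cdot\mathbf x+\beta-\tau's$ with $\mathbf u,\beta,\tau'\ge0$.

Take $f^\epsilon=\mathrm{ReLU}(\sum_i\tilde\phi_i)$. At $s=0$, all the $\tilde\phi_i$ are nonnegative, so $f^\epsilon=\sum_i\mathrm{ReLU}(\tilde\phi_i)\ge f$. At $s=1$, subadditivity of ReLU gives $f^\epsilon\le f$. ∎

**Lemma A.2 (Budget).** *Assume (B2), and let $I$ be a set of nodes of a minimizer $g$. Put $\kappa=1$ if (B1) holds and these nodes have the same sign, and $\kappa=5/2$ otherwise.*

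*(a) If $|I|\ge2$, then $R_I\le\kappa\sqrt{T_I}+\min\{q,\sqrt{|\delta|}\}$.*

*(b) If $|I|\ge3$ and $M^+\ge4\eta>0$, then $R_I\le\kappa\sqrt{T_I}+5\sqrt{\eta/M^+}$.*

*Proof.* Let $f$ be the sum of the nodes in $I$. If $\kappa=1$, take $f^\epsilon$ from Lemma A.1. Otherwise take $f^\epsilon=\epsilon T_I\chi$. In both cases (2) holds, and $f^\epsilon$ has at most two nodes of total size at most $\kappa\sqrt{T_I}$.

(a) Choose $\epsilon$ with $\epsilon F^+(g-f)\le\epsilon F^+(g)$. By (2), $\epsilon F^+(g-f+f^\epsilon)\ge\epsilon F^+(g)$. Hence some $\theta\in[0,1]$ satisfies
$$F^+(g-f+\theta f^\epsilon)=F^+(g).$$
Replacing $f$ by $\theta f^\epsilon$ changes $F$ by at most $2\eta$. Optimality gives $2\lambda R_I\le2\lambda\kappa\sqrt{T_I}+2\eta$. Under (B3), comparison with $-\delta\,\mathrm{ReLU}(s)$ also gives $R_I\le\sqrt{|\delta|}$.

(b) Choose $\epsilon$ with $\epsilon F(g-f)\le\epsilon F(g)$. Put $\tau=4\eta/M^+\le1$ and $\bar f=f^\epsilon+\epsilon\tau\chi$. This correction can be realized with at most three nodes, of total size at most $\kappa\sqrt{T_I}+\frac52\sqrt\tau$.

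By (1) and (2), replacing $f$ by $\bar f$ raises $\epsilon F^+$ by at least $M^+\tau/2=2\eta$. It therefore does not lower $\epsilon F$. So some $\theta\in[0,1]$ satisfies $F(g-f+\theta\bar f)=F(g)$, and optimality gives $R_I\le\kappa\sqrt{T_I}+\frac52\sqrt\tau$. ∎

We now prove the theorem. If two nodes had the same sign, Lemma A.2(a) with $q=0$ would give $r_1+r_2\le\sqrt{r_1^2+r_2^2}$, which is impossible.

Suppose that $F(0)>0$. Apply Lemma A.1 with $\epsilon=-1$ to each node of an optimal $g$. This gives a correction $g'$ of the stated form with $B(g')\le B(g)$ and $F(g')\le F(g)$. If $F(g')\ge0$, then $g'$ is optimal. Otherwise $F(\theta g')=0$ for some $\theta\in(0,1)$, and $\theta g'$ is optimal. ∎

### Proof of Theorem 4.2

**Lemma A.3 (Small nodes).** *All but at most one node of a minimizer have size at least $\rho=(\lambda/(8M))^{1/3}$.*

*Proof.* Take two nodes with outputs $f_1,f_2$ and sizes $r_1\le r_2$. Choose a small nonzero pair $(d_1,d_2)$ such that the derivative of $F$ at $g$ in the direction $h=d_1f_1+d_2f_2$ vanishes. This is one linear condition on two unknowns. Put $Q=d_1^2r_1+d_2^2r_2>0$. By (1),
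$$|F(g\pm h)|\le|F(g)|+M\|h\|_\infty^2\le|F(g)|+2Mr_2^3Q.$$
Since $\frac12(\sqrt{1+d}+\sqrt{1-d})\le1-d^2/8$, the average of the two penalties $B(g\pm h)$ is at most $B(g)-Q/4$. Optimality forces $\lambda Q/4\le2Mr_2^3Q$, so $r_2\ge\rho$. ∎

Define
$$D=\begin{cases}5\sqrt{\eta/M^+}&\text{if }M^+\ge4\eta>0,\\ \min\{q,\sqrt{|\delta|}\}&\text{otherwise.}\end{cases}$$
We claim that
$$R_I\le\kappa\sqrt{T_I}+D\ \text{ whenever }|I|\ge3,\qquad\text{and}\qquad D/\rho\le9\Phi.\tag{3}$$
The first inequality is Lemma A.2. For the second, there are three cases.

- If $\eta=0$, then $D=0$.
- If $M^+<4\eta$, then $M\le\frac92\eta$. So $1/\rho\le(36q)^{1/3}$ and $D/\rho\le4\Phi$.
- If $M^+\ge4\eta>0$, then $M\le\frac98M^+$. So $D/\rho\le5\cdot9^{1/3}q^{1/3}(\eta/M^+)^{1/6}\le9q^{1/3}$.

Let $I$ consist of all nodes of one sign, and suppose $|I|\ge3$. Let $r$ be the largest size in $I$, and put $R'=R_I-r$. Then $T_I\le r^2+rR'$, so $\sqrt{T_I}\le r+R'/2$. By (3) with $\kappa=1$, we get $R'\le2D$. Lemma A.3 now gives
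$$|I|\le2+2D/\rho\le2+18\Phi.$$
Summing over the two signs proves the theorem. ∎

### Proof of Theorem 4.3

Relabeling both $H$ and $Y$ negates $\ell$, $g$ and $F$ and preserves $\alpha$. We may therefore assume $\delta=-\Delta$ with $\Delta\ge\delta_0$.

**Step I: A network that cannot be compressed.**

For $\xi,\zeta\in\{0,1\}^k$, let
$$f(\xi,\zeta)=\sum_{j=1}^k\mathrm{ReLU}(\xi_j-\zeta_j)=\sum_{j=1}^k\xi_j(1-\zeta_j).$$
Put $\gamma=\min\{2^{-14},\,1/(64\ln(2+128K))\}$.

**Lemma A.4.** *Let $k\ge12$ and*
$$h(\xi,\zeta)=\sum_{i=1}^m\pm\,\mathrm{ReLU}\big(\phi_i(\xi)-\pi_i(\zeta)\big),$$
*where $\phi_i$ is linear with coefficient $\ell_1$ norm at most $r_i^2$, and $\pi_i$ is arbitrary. If $m\le\gamma k$ and $\sum_ir_i\le2Kk$, then for uniform $(\xi,\zeta)$,*
$$\Pr\big(|h-f|\ge\sqrt k/32\big)\ge1/32.$$

*Proof.* Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[0,1)$. With the same signs as in $h$, define
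$$\hat h=\sum_i\pm\,\mathrm{ReLU}\big(\lfloor\phi_i+\theta_i\rfloor-\lfloor\pi_i+\theta_i\rfloor\big).$$
Fix an input. The difference of floors equals $\lfloor\phi_i-\pi_i\rfloor$ or $\lceil\phi_i-\pi_i\rceil$, and its mean is $\phi_i-\pi_i$. ReLU is affine between consecutive integers, so each rounded node is unbiased and has variance at most $1/4$. Chebyshev's inequality gives
$$\Pr\big(|\hat h-h|\ge\sqrt k/32\big)\le256m/k\le1/64.\tag{4}$$

Now fix the $\theta_i$. Partition the values of $\xi$ into classes according to the vector $(\lfloor\phi_i(\xi)+\theta_i\rfloor)_i$. The function $\hat h$ depends on $\xi$ only through its class. Coordinate $i$ takes at most $2+r_i^2\le(2+r_i)^2$ values. Concavity gives $\ln(2+r)\le\ln(2+128K)+r/(128K)$, so the logarithm of the number of classes is at most
$$2m\ln(2+128K)+\frac{2\sum_ir_i}{128K}\le\frac k{16}.$$

Within each class, greedily match pairs at Hamming distance at least $k/4$. The unmatched points of a class lie in a ball of radius $k/4$, which has probability at most $e^{-k/8}$ by Hoeffding's inequality. The total unmatched probability is thus at most $e^{-k/16}\le1/2$.

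For a matched pair $\xi,\xi'$ and uniform $\zeta$, consider $W=f(\xi,\zeta)-f(\xi',\zeta)$. It is a constant plus half the sum of at least $k/4$ independent uniform signs. Hence $\mathbb EW^2\ge k/16$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\big(|W|\ge\sqrt k/8\big)\ge\Pr\big(W^2\ge\tfrac14\mathbb EW^2\big)\ge3/16.$$
On this event, $\hat h$ errs by at least $\sqrt k/16$ at one member of the pair. Therefore
$$\Pr\big(|\hat h-f|\ge\sqrt k/16\big)\ge\tfrac12\cdot\tfrac12\cdot\tfrac3{16}=\tfrac3{64}.$$
Averaging over the $\theta_i$ and subtracting (4) proves the lemma. ∎

**Step II: A signed mixture of sigmoids.**

**Lemma A.5.** *There are $c_1,C_1>0$, depending only on $\delta_0$, and a function*
$$\psi(y)=\beta_0+\sum_{j=1}^5\beta_j\sigma(y-p_j),\qquad|\beta_j|\le C_1,\quad p_j\in[-\Delta-1,1],$$
*such that*

- *$\psi(0)=\psi(-\Delta)=0$;*
- *$\psi(y)\ge c_1\min\{y^2,1\}$ for $y\ge-\Delta/4$;*
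- *$\psi(y)\le0$ for $y\le-\Delta/2$.*

*Proof.* Take $(z_j)=(0,0,-\Delta/2,-\Delta,-\Delta)$ and $(p_j)=(1,0,-\Delta/2,-\Delta,-\Delta-1)$. Define
$$\psi(y)=\prod_{j=1}^5\big(\sigma(y-p_j)-\sigma(z_j-p_j)\big).$$
Factor $j$ has the sign of $y-z_j$. Since $|z_j-p_j|\le1$ and $\sigma'>1/10$ on $[-2,2]$, its magnitude is at least $\min\{|y-z_j|,1\}/10$. The three listed properties follow with $c_1=10^{-5}\min\{\delta_0/4,1\}^3$.

To expand the product, use the identity
$$\sigma(y-p)\,\sigma(y-p')=\frac{\sigma(y-p')-e^{p-p'}\sigma(y-p)}{1-e^{p-p'}}\qquad(p<p').$$
Its coefficients have absolute sum $\coth((p'-p)/2)$. The $p_j$ are separated by at least $d=\min\{1,\delta_0/2\}$, and the coefficients of each factor have absolute sum at most $2$. Multiplying in one factor at a time gives the stated form with $C_1=32\coth^4(d/2)$. ∎

**Step III: The instance.**

Set
$$c_2=\frac{c_1}{2^{18}C_1},\qquad t=\Big(\frac{6K}{c_2q}\Big)^{2/3},\qquad k=\Big\lfloor\min\Big\{\frac1{t^2},\frac{\sqrt\Delta}{4K\sqrt t}\Big\}\Big\rfloor,\qquad N=\Big\lceil\frac{2K^2k}{c_2t}\Big\rceil.$$
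For $q_0$ large enough, we have $k\ge12$, $k=\Theta(q^{1/3}\min\{q,\sqrt\Delta\})$ and $2k+3N=O(q^2)$. The constants depend only on $\delta_0$ and $K$.

The attribute vector consists of $\xi,\zeta\in\{0,1\}^k$ and three blocks of $N$ further bits. It is uniform and independent of $S$. The parities of the three blocks encode a type $V\in\{1,\dots,8\}$. Put $\beta_j=p_j=0$ for $j=6,7,8$, and define
$$g^*(\mathbf x)=tf(\xi,\zeta),\qquad\ell(\mathbf x,s)=-p_V-g^*(\mathbf x)-\Delta s,$$
$$\Pr(Y=1\mid\mathbf x,s,h)=\frac12+\frac{\eta\beta_V}{C_1}\Big(h-\frac12\Big).$$
Then $|\alpha|\le\eta$, and (B1)–(B3) hold. Since $0\le g^*\le kt\le\Delta/16$, we also have $|\ell|\le2\Delta+1$.

Suppose that a correction $\tilde g$ ignores one bit in each block. Conditionally on all the other bits, $V$ is uniform. Hence
$$F(\tilde g)=\frac\eta{8C_1}\,\mathbb E\Big[\psi\big(\tilde g(\mathbf X,0)-g^*(\mathbf X)\big)-\psi\big(\tilde g(\mathbf X,1)-g^*(\mathbf X)-\Delta\big)\Big].\tag{5}$$
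In particular, $F(g^*)=0$. The penalty of $g^*$ is $B^*=2k\sqrt{2t}$.

**Step IV: Cheap corrections with few nodes leave a disparity.**

Let $g$ have at most $\gamma k$ nodes and $B(g)\le KB^*$. Then
$$\sum_ir_i\le Kk\sqrt{2t},\qquad T:=\sum_ir_i^2\le2K^2k^2t.$$

Define the influence of input bit $j$ as $\sum_i|w_i||u_{ij}|$. The influences sum to at most $T$. In each block, delete all weights on a bit of least influence, and call the result $\tilde g$. Then $\|g-\tilde g\|_\infty\le T/N$. Using $|\alpha|\le\eta$ and $\sigma'\le1/4$, we obtain
$$|F(g)-F(\tilde g)|\le\frac{\eta T}{2N}\le\frac12c_2\eta kt^2.\tag{6}$$

Also, $|\tilde g-g^*|\le3K^2k^2t\le\Delta/4$. So (5) and Lemma A.5 give
$$F(\tilde g)\ge\frac{\eta c_1}{8C_1}\,\mathbb E\min\big\{(\tilde g(\mathbf X,0)-g^*(\mathbf X))^2,\,1\big\}.$$
For each fixed value of the three blocks, the function $\tilde g(\cdot,0)/t$ satisfies the hypotheses of Lemma A.4. Since $kt^2\le1$, the expectation is at least $2^{-15}kt^2$. Thus $F(\tilde g)\ge c_2\eta kt^2$. By (6) and the choice of $t$,
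$$F(g)\ge\tfrac12c_2\eta kt^2=3K\lambda k\sqrt t>K\lambda B^*.\tag{7}$$

Finally, consider any penalty weight $0<\lambda'\le\lambda$. The optimal loss is at most $\lambda'B^*$. A correction within a factor $K$ of it therefore has $B\le KB^*$ and $|F|\le K\lambda B^*$. The same two inequalities hold for a correction that minimizes $B$ within a factor $K$ subject to $F=0$. By (7), every such correction has more than $\gamma k$ nodes. ∎

### Proof of Theorem 4.4

**Upper bound.** Lemma A.3 and (3) apply with $\kappa=5/2$. Since $L(0)\le1$, every size is at most $1/\lambda$. Since $M\le1/2$, we have $\rho\ge(\lambda/4)^{1/3}$. So all sizes but at most one lie in $O(\log(1/\lambda))$ intervals $[2^j\rho,2^{j+1}\rho)$ with $j\ge0$.

Suppose that interval $j$ contains $n_j>100$ sizes. By (3),
$$n_j\le5\sqrt{n_j}+\frac D{2^j\rho}\le\frac{n_j}2+\frac D{2^j\rho}.$$
These intervals together contain at most $4D/\rho\le36\Phi$ sizes, which proves the bound.

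**The instance.** Let $\omega=\ln(1/\lambda)\ge1$ and $y_j=100^j\omega$. Let $k$ be the largest integer with $36\lambda ky_k\le1$, so that $k=\Theta(\log(1/\lambda))$. Put $\Delta=4y_k^2\le\lambda^{-2}$.

There are $k$ pairs of attributes $(x_j,x_j')$. *Level $j$* consists of three points $P_j,Q_j,Q_j'$. At these points, pair $j$ equals $(1,1)$, $(1,-1)$ and $(-1,1)$ respectively, and every other pair equals $(-1,-1)$. Let $\mathbf X$ be uniform on the $3k$ points and independent of $S$. Let $Y=H$ and
$$\ell(P_j,s)=y_j^2-\Delta s,\qquad\ell(Q_j,s)=\ell(Q_j',s)=\omega+\Delta(1-s).$$
Write $h=-g$, and let $Q$ range over all the points $Q_j,Q_j'$. Then
$$\begin{aligned}3kF(g)={}&\sum_j\Big[\sigma\big(y_j^2-h(P_j,0)\big)-\sigma\big(y_j^2-\Delta-h(P_j,1)\big)\Big]\\&+\sum_Q\Big[\sigma\big(h(Q,1)-\omega\big)-\sigma\big(h(Q,0)-\omega-\Delta\big)\Big].\end{aligned}\tag{8}$$

**Constraints on an optimum.** For $h=\sum_j(y_j^2+\omega)\,\mathrm{ReLU}((x_j+x_j')/2)$, every bracket lies in $(0,\lambda)$. The loss is then at most
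$$\lambda+2\lambda\sum_j\sqrt{y_j^2+\omega}\le2\lambda\Big(1+\sum_jy_j\Big).$$
An optimal correction, with total size $R$, therefore satisfies
$$R\le1+\sum_jy_j\le1.03y_k,\qquad3k|F|\le9k\lambda y_k\le\tfrac14.\tag{9}$$

In particular, $|h|\le2y_k^2$. The subtracted sigmoids in (8) thus sum to at most $3ke^{-y_k^2}<1/4$. Each of the other sigmoids must be below $1/2$, which gives
$$h(P_j,0)>y_j^2,\qquad h(Q_j,1)<\omega,\qquad h(Q_j',1)<\omega.\tag{10}$$

**One node for each level.** We mark distinct nodes $\nu_k,\dots,\nu_1$ of $h$, in this order. The induction hypothesis at level $j$ has two parts:

- each marked node $\nu_i$, $i>j$, vanishes outside level $i$ for both values of $s$;
- the unmarked nodes have total size $R_j\le1.04y_j$.

It holds for $j=k$ by (9).

Only unmarked nodes contribute at level $j$. By (10), their squared sizes sum to more than $y_j^2$. The largest of them therefore has size at least $y_j^2/R_j\ge0.96y_j$, and we mark it as $\nu_j$. The rest have total size $R_{j-1}\le0.08y_j$, so they contribute at most $0.0064y_j^2$ in absolute value at any input.

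By (10), the contribution of $\nu_j$ to $h$ is $+\mathrm{ReLU}(\phi)$ for an affine $\phi$ satisfying
$$\phi(P_j,0)\ge0.99y_j^2,\qquad\phi(Q_j,1)\le0.01y_j^2,\qquad\phi(Q_j',1)\le0.01y_j^2.$$
Let $U$ be the sum of the coefficients of $x_j$ and $x_j'$ in $\phi$. Let $O$ be the absolute sum of all its other coefficients, including the bias and the coefficient of $s$. Then $U+O\le R_j^2\le1.1y_j^2$, while
$$2U+O\ge2\phi(P_j,0)-\tfrac12\big(\phi(Q_j,1)+\phi(Q_j',1)\big)\ge1.97y_j^2.$$
Hence $U\ge0.87y_j^2$ and $O\le0.23y_j^2$. Outside level $j$ we have $\phi\le-U+O<0$, so $\nu_j$ vanishes there.

It remains to bound $R_{j-1}$ when $j\ge2$. For each $i\ge j$, only $\nu_i$ and the unmarked nodes contribute at $P_i$. By (10), the size of $\nu_i$ is at least
$$\sqrt{y_i^2-R_{j-1}^2}\ge y_i-R_{j-1}^2/y_i.$$
Subtracting these sizes from (9) gives
$$R_{j-1}\le1+\sum_{i<j}y_i+R_{j-1}^2\sum_{i\ge j}\frac1{y_i}.$$
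Thus $v=R_{j-1}/y_{j-1}$ satisfies $v\le1.021+v^2/99$. We already know $v\le8$, so $v\le1.021/(1-8/99)<1.12$. Substituting once more gives $v<1.04$.

This completes the induction, and every optimal correction has at least $k=\Omega(\log(1/\lambda))$ nodes. ∎
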